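# A Distribution-Free Law of Second-Split Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning on a held-out split makes a model forget some of its training labels, and this has proved useful for finding label errors. The theory that accompanied this observation covers a Gaussian mixture with one mislabeled example. We determine the amount of second-split forgetting under the squared loss, up to universal constants, for **every kernel, every input distribution on which it can interpolate, and every pair of split sizes**. No moment, independence or spectral condition is placed on the features. The answer is the cost of the best decomposition of the inputs into a shared low-dimensional part and nearly orthogonal spikes. The same decomposition describes the forgetting of individual examples. We then prove that forgetting is an order-optimal guide to dataset cleansing. If the mean forgetting is $F$, then after normalizing the inputs, correcting the labels of the $O(F)$ fraction of forgotten examples reduces the effect of label noise on predictions to $O(F)$. No monotone cleansing rule improves the sum of these costs by more than a constant factor. Finally, we obtain the forgetting curve of every rotation-invariant kernel on a sphere from its spectrum.

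## 1 Introduction

Training dynamics are widely used to decide which examples are hard, rare or mislabeled. Maini et al. [15] proposed looking at a second phase of training: fit one split, fine-tune on an independent split, and record when each original example is forgotten. In their experiments, mislabeled examples are forgotten quickly and rare ones slowly. Removing the forgotten examples improves generalization, and the metric is fairly stable across architectures and optimizers.

Their analysis treats a linear model on Gaussian clusters with orthogonal means, one mislabeled example, one rare example and a clean second split. It leaves two questions open: (i) which property of a model and a distribution decides how much is forgotten; and (ii) why should the forgotten examples be the ones whose labels matter at test time?

We answer both for models that are linear in an arbitrary feature map and trained with the squared loss. This includes all kernel methods, and hence infinitely wide networks in the kernel regime. **First**, we give a formula for the mean forgetting that is correct up to universal constants for all split sizes (Theorem 1). **Second**, we describe each example's forgetting by one direction, its *spike* (Theorem 2). **Third**, we show that the mean forgetting equals, up to constants, the optimal cost of cleansing the dataset, and that checking the forgotten examples attains this cost (Theorem 3). **Last**, we evaluate the formula for invariant kernels in every dimension (Theorem 4).

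The main difficulty is the lower bound, which must extract structure from an arbitrary distribution knowing only that little is forgotten. We observe that little forgetting means near equality in the Efron–Stein inequality for the projector onto the training inputs. This forces each example to be stored in a direction that depends almost entirely on that example alone.

## 2 Related Work

**Example Hardness.** Toneva et al. [20] count forgetting events within one training run, and Feldman [10] relates memorization to long-tailed data. The closest work to ours is [15], whose two-split procedure we adopt. Jagielski et al. [13] measure forgetting with privacy attacks and also find that outliers are forgotten slowly.

**Forgetting in Linear Models.** Evron et al. [8] express forgetting in linear regression through projections and principal angles, a viewpoint that we use. They prove worst-case bounds over tasks. Projection analyses also exist for linear classifiers [9] and homogeneous networks [18]. Lin et al. [14] compute expected forgetting for Gaussian features. Our central object, the expected projector onto a random sample, has been approximated for sub-Gaussian designs [6]. For kernels it is commonly analyzed under a Gaussian universality ansatz [16, 19]. Our bounds are two-sided for each individual distribution and need neither hypothesis.

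**Memorization of Noise.** Bartlett et al. [1] characterize benign overfitting by effective ranks, for independent sub-Gaussian coordinates. The decomposition into a simple and a spiky part comes from this literature [2]. Barzilai and Shamir [3] prove risk upper bounds for general kernels under mild regularity. Holzmüller [12] proves a distribution-free lower bound on the effect of noise, which depends only on the numbers of samples and features. Our formula resembles that of [1], but it optimizes over all subspaces and normalizes each residual.

**Proof Techniques.** We use the Hoeffding decomposition as in Efron and Stein [7]. Deducing structure from weight on its first level is in the spirit of Friedgut, Kalai and Naor [11]. One step of Theorem 4 uses a standard leave-one-out leverage argument [17].

## 3 Method

We identify an input with its feature vector $x\sim\mathcal D$ in a separable real Hilbert space. For a finite set or finite-dimensional subspace $V$, let $P_V$ be the orthogonal projector onto its span, and put
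$$e_V(x)=x-P_Vx,\qquad r_V(x)=\|e_V(x)\|^2,\qquad u_V(x)=e_V(x)/\|e_V(x)\|.$$
The symbols $\lesssim$ and $\asymp$ hide only universal constants.

**Procedure.** Draw independent splits $A\sim\mathcal D^n$ and $B\sim\mathcal D^m$, with arbitrary labels. Starting from zero, run gradient descent on the squared loss to convergence, first on $A$ and then on $B$. The resulting weights are
$$w_A=\sum_{i=1}^n y_i\,\frac{e_{A\setminus i}(x_i)}{r_{A\setminus i}(x_i)},\qquad w_{A\to B}=(I-P_B)w_A+w_B,\tag{1}$$
where $w_B$ is the minimum-norm least-squares solution on $B$. The same weights result if $B$ grows one example at a time and we train on all of it after each arrival. We therefore treat $m$ as time.

**Definition 1 (Forgetting Score).** If $x$ is learned together with a set $C$ and the model is then fine-tuned on $B$, the forgetting score of $x$ is
$$f(x;C,B)=1-\langle e_C(x),e_B(x)\rangle/r_C(x).$$
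Write $f_i=f(x_i;A\setminus i,B)$. The *mean forgetting* is $F_{n,m}=\mathbb E[\frac1n\sum_i f_i]$, and $F_n=F_{n,n}$.

By (1), the final prediction at $x_i$ is affine in $y_i$ with slope $1-f_i$. Thus $f_i$ is the fraction of the label that has been overwritten. Suppose that, given the true label $y^*\in\{\pm1\}$, the final prediction would be $y^*$. Given the wrong label, it is then $(2f_i-1)y^*$. So the mislabeled example is forgotten in the sense of [15] exactly when $f_i>1/2$.

### 3.1 Example Characterization

**Definition 2 (Spikes).** Let $U$ be a finite-dimensional subspace with $\mathbb P(x\in U)=0$. We call $u_U(x)$ the *spike* of $x$, and set $\Sigma_U=\mathbb E\,u_Uu_U^\top$. For a positive semidefinite operator $\Sigma$ with eigenvalues $\lambda_j$, let
$$\Psi_m(\Sigma)=\sum_j\lambda_j\min(1,m\lambda_j).$$
Define
$$S_{n,m}(U)=\frac{\dim U}{n}+\Psi_m(\Sigma_U),\qquad S_{n,m}=\inf_U S_{n,m}(U).$$

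The first term charges for shared directions. The second measures how much a spike overlaps with $m$ other spikes.

### 3.2 Auditing a Dataset

**Definition 3 (Audit).** An audit consists of a rescaling $x\mapsto s(x)x$ with $s>0$, and a rule that selects a subset $R(D)$ of each finite set $D$ of inputs. Both may depend on an independent reference sample. The rule is *monotone* if $D\subset D'$ implies $R(D)\subset R(D')$.

For $D\sim\mathcal D^k$, let $\sum_j a_j(x)y_j$ be the prediction at a fresh input of the minimum-norm interpolator with the rescaled features. The two costs of the audit are
$$b_k=\frac{\mathbb E|R(D)|}{k},\qquad V_k=\mathbb E\min\Big(1,\sum_{x_j\notin R(D)}a_j(x)^2\Big).$$

Suppose that the labels carry independent centered noise of unit variance, and that the audit removes this noise on $R(D)$. Then the sum in $V_k$ is the mean squared gap at $x$ between the audited model and the model trained on noise-free labels.

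## 4 Theoretical Results

Our only standing assumption says that the model can interpolate.

**(A.1)** We have $n\ge2$, and $4n$ independent inputs are almost surely linearly independent.

This section gives informal statements and sketches. Appendix A contains the formal statements and complete proofs.

### 4.1 Second-split Forgetting

**Theorem 1 (Forgetting Law (informal)).** *For every distribution and every $m\ge n$, we have $F_{n,m}\asymp S_{n,m}$.*

The case $m<n$ follows from the symmetry $nF_{n,m}=mF_{m,n}$.

*Proof Sketch.* The mean score is $\operatorname{tr}(P_AP_B)/n$. Hence $P_A$ has variance $n(1-F_n)$, while its total influence is at most $n$. If $F_n$ is small, nearly all the variance is first order, and $u_C(x)$ hardly depends on the sample $C$. We build $U$ from the directions along which two independent samples nearly coincide.

**Theorem 2 (Individual Examples (informal)).** *Fix any $U$. Up to an error controlled by $S_{n,n}(U)$, and not growing with $m$, the score of an example is the fraction of its spike spanned by the spikes of the second split.*

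To see how this distinguishes subpopulations, take $p$ groups with frequencies $\pi_g$. Let group $g$ consist of a mean vector plus isotropic Gaussian noise in its own subspace of dimension $d_g\ge4n$. Take all means and subspaces to be mutually orthogonal.

If $U$ is the span of the means, then $S_{n,n}(U)\le p/n+n\sum_g\pi_g^2/d_g$. Once $B$ contains $m_g$ members of group $g$, the spanned fraction has mean $\min(1,m_g/d_g)$ on that group. Labels are therefore overwritten on the time scale $d_g/\pi_g$, which is short for common, simple groups and long for rare or complex ones.

### 4.2 Dataset Cleansing

Let $C$ be an unlabeled reference sample of size $n-1$. The *forgetting audit* uses $s(x)=r_C(x)^{-1/2}$ and
$$R(D)=\{x_j\in D:\ f(x_j;C,D\setminus j)>1/2\}.$$
It selects an example if, after being learned with $C$, that example would be forgotten by fine-tuning on the rest of the training set.

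**Theorem 3 (Forgetting Is an Optimal Audit (informal)).** *The forgetting audit checks an $O(F_n)$ fraction of the labels and leaves a noise effect of $O(F_n)$, on average over training sizes between $n$ and $2n$. For every monotone audit, the two costs sum to $\Omega(F_n)$.*

The lower bound includes the audit that does nothing. So a second split can overwrite labels only to the extent that noise in them harms test predictions.

*Proof Sketch.* If the label of $x_j$ strongly affects a new input, adding that input shrinks the leave-one-out residual of $x_j$. This can happen only a limited number of times before $x_j$ is forgotten. Conversely, a cheap audit makes most of the dual basis of the sample nearly orthogonal. The two halves of the sample then span nearly orthogonal subspaces.

### 4.3 Invariant Kernels

**(A.2)** The inputs lie in one orbit of a group of orthogonal maps that preserve $\mathcal D$.

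This holds for dot-product kernels on spheres and translation-invariant kernels on tori, with uniform inputs. Let $\lambda_j$ be the eigenvalues of $\Sigma=\mathbb E\,xx^\top$. Define $\kappa_t$ by $\sum_j\lambda_j/(\lambda_j+\kappa_t)=t$, and put $\ell_j=\lambda_j/(\lambda_j+\kappa_n)$.

**Theorem 4 (Spectral Form (informal)).** *Under (A.2), for all $m\ge n$,*
$$F_{n,m}\asymp\frac1n\sum_j\ell_j\min\Big(1,\frac mn\ell_j\Big).$$

At $m=n$ this is the value predicted by the Gaussian ansatz [19], now proved up to constants for every relation between dimension and sample size. If $\lambda_j$ is of order $j^{-a}$ with $a>1$, then $\kappa_n=O(n^{-a})$, so $F_n$ stays bounded away from zero. Such spectra arise for deep ReLU tangent kernels on a fixed sphere [4].

**Stability.** The law also limits how much forgetting can depend on the model. Rescaling individual inputs leaves it unchanged. A well-conditioned preconditioner, or a kernel with an equivalent Hilbert norm, changes it by a bounded factor (Corollary 1).

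**Limitations.** We treat the squared loss with fixed features, and we measure time in fresh examples. Under the exponential loss of [15], unbounded growth of the weights is a further source of forgetting, which we do not cover. Our audit corrects labels instead of deleting examples, and in general it rescales the inputs. The constants are not optimized.

## 5 Conclusion

For kernel models with the squared loss, three quantities agree up to universal constants on every distribution: how much a second split forgets, how far the inputs are from a shared subspace plus orthogonal spikes, and how much it costs to cleanse the dataset. This gives a general reason for the usefulness of forgetting in finding harmful labels. Whether a similar law holds when features are learned remains open.

---

# Supplementary Material

## A Theoretical Results

### A.1 Preliminaries

Throughout, $x$ is a fresh input, and $C,C',C''$ are independent samples of size $n-1$. We omit the argument $x$ when it is clear. Sums such as $U+B$ denote sums of spans. The auxiliary Lemmas 4–6 are proved in A.6, independently of the rest.

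Let $\bar P_k$ be the expected projector onto $k$ samples. It increases with $k$. The vectors $\tilde x_i=e_{A\setminus i}(x_i)/r_{A\setminus i}(x_i)$ form the dual basis of $A$, so $\sum_i x_i\tilde x_i^\top=P_A$ and $f_i=\langle\tilde x_i,P_Bx_i\rangle$. Hence
$$nF_{n,m}=\mathbb E\operatorname{tr}(P_AP_B)=\operatorname{tr}(\bar P_n\bar P_m).\tag{2}$$
In particular, $0<F_n\le F_{n,m}\le1$ for $m\ge n$.

For nested subspaces $V\subset L$ we have $e_L=(I-P_L)e_V$. Therefore
$$\alpha(V,L):=1-\frac{r_L}{r_V}=\|P_Lu_V\|^2=\frac{\|e_V-e_L\|^2}{r_V}.\tag{3}$$
When $r_L>0$, we also have $\|u_V-u_L\|^2=2-2\sqrt{1-\alpha(V,L)}\le2\alpha(V,L)$.

Lemmas 1–2 and Theorem 5 below use only $n\ge1$ and linear independence of $2n$ samples. Under (A.1), we may therefore apply them with any $k\le 2n$ in place of $n$.

### A.2 Learning Stage

**Lemma 1 (Storage Directions).**

(a) $\mathbb E[1-\langle u_C,u_{C'}\rangle^2]\le2F_n$.

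(b) If $V$ is a random finite-dimensional subspace and $(C,V)$ is independent of $x$, then
$$\mathbb E\|P_Vu_C\|^2\le\tfrac2n\,\mathbb E\operatorname{tr}(P_V\bar P_n)+8F_n\le\tfrac2n\,\mathbb E\dim V+8F_n.$$

*Proof.* View $P_A$ as a random element of the space of Hilbert–Schmidt operators. Write its Hoeffding decomposition as $P_A=\sum_{T\subset[n]}P^T$, and put $w_k=\sum_{|T|=k}\mathbb E\|P^T\|_F^2$. Orthogonality and (2) give
$$\sum_{k\ge1}w_k=\mathbb E\|P_A-\bar P_n\|_F^2=n(1-F_n).$$
Conditional expectation minimizes squared error, so
$$\sum_kkw_k=\sum_i\mathbb E\big\|P_A-\mathbb E[P_A\mid A\setminus i]\big\|_F^2\le\sum_i\mathbb E\|P_A-P_{A\setminus i}\|_F^2=n.$$
Consequently $w_1\ge\sum_{k\ge1}(2-k)w_k\ge n(1-2F_n)$.

Let $G(x)=\mathbb E[u_Cu_C^\top\mid x]$, $\bar G=\mathbb EG$ and $H=\mathbb E(G-\bar G)^2$. The difference $P_A-P_{A\setminus i}$ is the projector onto $u_{A\setminus i}(x_i)$, so $P^{\{i\}}=G(x_i)-\bar G$. Thus $\operatorname{tr}H=w_1/n\ge1-2F_n$. Part (a) follows from
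$$\mathbb E\langle u_C,u_{C'}\rangle^2=\mathbb E\operatorname{tr}G^2\ge\operatorname{tr}H.$$

For each fixed vector $v$, the random vectors $P^Tv$ are orthogonal in $L^2$. Hence
$$nH\preceq\mathbb E(P_A-\bar P_n)^2\preceq\bar P_n.$$
Also $H\preceq\mathbb EG^2\preceq\bar G$, and $\operatorname{tr}(\bar G-H)\le2F_n$. Taking $C''$ independent of everything else, we obtain
$$\mathbb E\|P_Vu_{C''}\|^2=\mathbb E\operatorname{tr}(P_V\bar G)\le\tfrac1n\mathbb E\operatorname{tr}(P_V\bar P_n)+2F_n.$$
Decomposing $u_C$ along $u_{C''}$ gives $\|P_Vu_C\|^2\le2\|P_Vu_{C''}\|^2+2(1-\langle u_C,u_{C''}\rangle^2)$. This proves (b). ∎

The next lemma replaces the span of a sample by a much smaller subspace with nearly the same residuals.

**Lemma 2 (Shared Subspace).** Let $L=C+C'$. Let $W\subset L$ be spanned by the eigenvectors of $(P_C+P_{C'})|_L$ whose eigenvalues lie outside $[1/2,3/2]$. Then
$$\mathbb E\dim W\le8nF_n,\qquad\mathbb E\,\alpha(C,L)\le28F_n,\qquad\mathbb E\,\alpha(W,L)\le224F_n.$$

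*Proof.* Since $\dim L=2(n-1)$, expanding the square gives
$$\|P_C+P_{C'}-P_L\|_F^2=2\operatorname{tr}(P_CP_{C'}).$$
So $\dim W\le8\operatorname{tr}(P_CP_{C'})$, which proves the first bound.

The eigenvalues of $P_C+P_{C'}$ lie in $[0,2]$. The definition of $W$ therefore gives
$$P_L-P_W\preceq2(P_C+P_{C'}),\qquad P_L-P_W\preceq2(2P_L-P_C-P_{C'}).\tag{4}$$
Apply the first inequality to $u_C$. Using $P_Cu_C=0$ and $P_{C'}u_{C'}=0$, we get
$$\alpha(C,L)\le\|P_Wu_C\|^2+2(1-\langle u_C,u_{C'}\rangle^2).$$
By Lemma 1, the expectation is at most $(16+8+4)F_n$.

Apply the second inequality in (4) to $x$:
$$r_W-r_L\le2(r_C-r_L)+2(r_{C'}-r_L).$$
Write $\alpha=\alpha(C,L)$ and $\alpha'=\alpha(C',L)$. If both are at most $1/2$, the right side is at most $4(\alpha+\alpha')r_L$. Then $\alpha(W,L)\le4(\alpha+\alpha')$. Otherwise this last inequality is trivial. Taking expectations gives the third bound. ∎

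### A.3 Forgetting Stage

**Theorem 5 (Forgetting Law).** Under (A.1), for every $m\ge n$,
$$\tfrac1{5000}\,S_{n,m}\le F_{n,m}\le16\,S_{n,m}.$$

*Proof.* **Upper bound.** Fix $U$. Let $Q_A$ and $Q_B$ project onto the spans of the spikes of $A$ and $B$. Then $P_A\preceq P_{U+A}=P_U+Q_A$, and likewise for $B$. Hence
$$\operatorname{tr}(P_AP_B)\le\dim U+\operatorname{tr}(Q_AQ_B).$$
By independence and both parts of Lemma 5,
$$\mathbb E\operatorname{tr}(Q_AQ_B)\le2n\operatorname{tr}(\Sigma_U\,\mathbb EQ_B)+4n\Psi_n(\Sigma_U)\le16n\Psi_m(\Sigma_U).$$

**Lower bound.** Take $W$ from Lemma 2, and take $B$ independent of $(C,C',x)$. Every fixed subspace of dimension below $2n$ has probability zero, so $W$ is admissible in Definition 2. Applying Lemma 5(b) conditionally on $W$ gives
$$\mathbb E\Psi_m(\Sigma_W)\le2\,\mathbb E\|P_{W+B}u_W\|^2\le4\,\mathbb E\|P_{W+B}u_C\|^2+4\,\mathbb E\|u_W-u_C\|^2.$$

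The projector $P_{W+B}-P_B$ has rank at most $\dim W$. So Lemma 1(b) and (2) give
$$\mathbb E\|P_{W+B}u_C\|^2\le2F_{n,m}+16F_n+8F_n\le26F_{n,m}.$$
Passing through $u_L$ gives
$$\mathbb E\|u_W-u_C\|^2\le4\,\mathbb E[\alpha(W,L)+\alpha(C,L)]\le1008F_n.$$
Thus $\mathbb E\,S_{n,m}(W)\le(8+104+4032)F_{n,m}$, and the infimum $S_{n,m}$ is at most this expectation. ∎

Lemma 4(a) and Theorem 5 imply
$$F_k\asymp F_n\qquad\text{for }n/2\le k\le2n.\tag{5}$$

**Corollary 1 (Stability).** Let $m\ge n$. Replacing $x$ by $Tx$, where $T$ is linear with $\|T\|\|T^{-1}\|\le\chi$, multiplies $F_{n,m}$ by at most $O(\chi^4)$. Replacing $\mathcal D$ by a distribution with density at most $\chi$ relative to $\mathcal D$ multiplies it by at most $O(\chi^2)$.

*Proof.* We have $e_{TU}(Tx)=(I-P_{TU})Te_U(x)$, and its norm is at least $\|e_U(x)\|/\|T^{-1}\|$. So the new spike covariance is at most $\chi^2J\Sigma_UJ^\top$, where $J=(I-P_{TU})T/\|T\|$. In the second case it is at most $\chi\Sigma_U$. Apply Lemma 4(b) and Theorem 5. ∎

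For a set or subspace $V$, write $\epsilon_V=\|e_C-e_V\|/\|e_C\|$.

**Lemma 3 (Stable Residuals).**

(a) For nested i.i.d. samples $D\subset D'$ with $n-1\le|D|\le|D'|\le4(n-1)$, we have $\mathbb E\,\alpha(D,D')\lesssim F_n$.

(b) For a sample $D$ independent of $C$ with $n-1\le|D|<2n$, we have $\mathbb E\min(1,\epsilon_D^2)\lesssim F_n$.

(c) For every admissible $U$, we have $\mathbb E\min(1,\epsilon_U^2)\lesssim S_{n,n}(U)$.

*Proof.* (a) Realize $D,D'$ as prefixes of an i.i.d. sequence, and let $C_j$ be its prefix of length $j(n-1)$. Then
$$\alpha(D,D')\le\alpha(C_1,C_4)\le\alpha(C_1,C_2)+\alpha(C_2,C_4).$$
Lemma 2 bounds the expectation by $28(F_n+F_{2n-1})$. Now use (5).

For (b) and (c), put $\alpha=\alpha(C,C+V)$ and $\alpha'=\alpha(V,C+V)$. If $\alpha'\le1/2$, then $r_V\le2r_{C+V}\le2r_C$. The triangle inequality through $e_{C+V}$ and (3) then give
$$\min(1,\epsilon_V^2)\le2\alpha+4\alpha'.$$
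This is trivial if $\alpha'>1/2$. Part (b) follows from (a), since $3n-2\le4(n-1)$.

For $V=U$, Lemma 5(b) gives $\mathbb E\alpha'\le6\Psi_n(\Sigma_U)$. Lemma 1(b), applied to the orthogonal complement of $\operatorname{span}C$ in $C+U$, gives $\mathbb E\alpha\le2\dim U/n+8F_n$. Theorem 5 completes the proof. ∎

**Theorem 6 (Individual Examples).** Assume (A.1), and fix an admissible $U$. Let $Q_B$ project onto the span of the spikes of $B$. For every $m\ge n$,
$$\mathbb E\min\Big(1,\big|f(x;C,B)-\|Q_Bu_U(x)\|^2\big|^2\Big)\lesssim S_{n,n}(U).$$

*Proof.* Let $D$ consist of the first $n-1$ elements of $B$. Since $e_B=(I-P_B)e_D$,
$$\big|f(x;C,B)-\|P_Bu_C\|^2\big|\le\epsilon_D.$$
Next, $\|P_{U+B}u_C\|^2-\|P_Bu_C\|^2$ lies in $[0,1]$. By Lemma 1(b), its mean is at most $2\dim U/n+8F_n$. Finally, $P_{U+B}u_U=Q_Bu_U$, so
$$\big|\|P_{U+B}u_C\|^2-\|Q_Bu_U\|^2\big|\le2\|u_C-u_U\|\le4\epsilon_U.$$
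Combine these three estimates using Lemma 3 and Theorem 5. ∎

### A.4 Dataset Cleansing

**Theorem 7 (Forgetting Is an Optimal Audit).** Assume (A.1).

(a) The forgetting audit satisfies
$$\max_{n\le k\le2n}b_k\lesssim F_n,\qquad\frac1n\sum_{k=n}^{2n-1}V_k\lesssim F_n.$$
With the same rescaling, these bounds also hold for the monotone rule
$$R^\circ(D)=\{x_j:\ s(x_j)^2r_{D\setminus j}(x_j)<1/4\}.$$

(b) Every monotone audit, with any rescaling, satisfies $b_{k+1}+V_k\gtrsim F_n$ for each $n\le k<2n$.

*Proof.* **Part (a).** For $s=r_C^{-1/2}$, Lemma 3(b) gives
$$\mathbb P\big(s(x)^2r_D(x)\notin[1/4,4]\big)\lesssim F_n\qquad(n-1\le|D|<2n).\tag{6}$$
We first treat $R^\circ$, using no property of $s$ other than (6). The rule is monotone because residuals shrink as a sample grows. Its bound on $b_k$ is immediate from (6).

Let $D_k=\{x_1,\dots,x_k\}$ be the prefixes of an i.i.d. sequence. Let $K_k$ be the Gram matrix of the rescaled inputs in $D_k$, and set
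$$q_j^k=(K_k^{-1})_{jj}=\frac1{s(x_j)^2r_{D_k\setminus j}(x_j)},\qquad\rho_k=s(x_{k+1})^2r_{D_k}(x_{k+1}).$$
For the interpolator trained on $D_k$, block inversion of $K_{k+1}$ gives
$$a_j(x_{k+1})^2=\rho_k\,(q_j^{k+1}-q_j^k).$$

Put $\bar q=\min(q,5)$. If $\rho_k\le4$ and $x_j\notin R^\circ(D_k)$, so that $q_j^k\le4$, then
$$\min\big(1,a_j(x_{k+1})^2\big)\le4(\bar q_j^{k+1}-\bar q_j^k).$$
Indeed, this follows from the identity when $q_j^{k+1}\le5$, and otherwise the right side is at least $4$.

All increments of $\bar q_j^k$ are nonnegative. Summing over $j$ and $k$ and telescoping therefore gives
$$\sum_{k=n}^{2n-1}V_k\le\sum_{k=n}^{2n-1}\mathbb P(\rho_k>4)+4\sum_{j<2n}\mathbb E\big[\bar q_j^{2n}-\bar q_j^{\max(j,n)}\big].$$
The first sum is $O(nF_n)$ by (6). For $q\le q'$ we have $\bar q'-\bar q\le5(1-q/q')$. So each bracket is at most $5\alpha(D_{\max(j,n)}\setminus j,\ D_{2n}\setminus j)$, evaluated at $x_j$. Its mean is $O(F_n)$ by Lemma 3(a). This proves the claim for $R^\circ$.

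For the forgetting audit, Cauchy–Schwarz gives
$$1-f(x;C,D)\le\sqrt{r_D/r_C},\qquad|f(x;C,D)|\le\epsilon_D.$$
The first inequality shows that its selected set contains $R^\circ$, so its $V_k$ is no larger. The second, with Lemma 3(b), shows that $b_k\lesssim F_n$.

**Part (b).** Condition on the reference sample, if there is one, and rescale the inputs. This changes no spans. Let $D$ have $N=k+1$ elements, and let $M$ be its inverse Gram matrix. Then $M$ is the Gram matrix of the dual basis of $D$.

When trained on $D\setminus i$ and evaluated at $x_i$, the interpolator gives $y_j$ the weight $a_{ij}=-M_{ij}/M_{ii}$. Define
$$v_i=\sum_{j\ne i,\ x_j\notin R(D\setminus i)}a_{ij}^2,\qquad\mathcal I=\{i:\ x_i\notin R(D),\ v_i\le1\}.$$
By exchangeability, $\mathbb E\min(1,v_i)=V_k$.

Let $\Gamma$ be the Gram matrix of the normalized dual vectors. For $i\ne j$,
$$\Gamma_{ij}^2=\frac{M_{ij}^2}{M_{ii}M_{jj}}=a_{ij}a_{ji}\le\tfrac12(a_{ij}^2+a_{ji}^2).$$
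By monotonicity, $j\in\mathcal I$ implies $x_j\notin R(D\setminus i)$. Hence $\|\Gamma_{\mathcal I\mathcal I}-I\|_F^2\le\sum_{i\in\mathcal I}v_i$.

Split $D$ into its first $n'=\lfloor N/2\rfloor$ elements $A$ and the remainder $B$. The dual vectors indexed by $A$ span the range of $P_D-P_B$. Those indexed by $B$ span the range of $P_D-P_A$. Moreover,
$$\operatorname{tr}\big((P_D-P_B)(P_D-P_A)\big)=\operatorname{tr}(P_AP_B).$$
Applying Lemma 6 to the normalized dual vectors gives
$$\operatorname{tr}(P_AP_B)\le N-|\mathcal I|+4\sum_{i\in\mathcal I}v_i\le|R(D)|+4\sum_i\min(1,v_i).$$
Taking expectations, $n'F_{n'}\le N(b_{k+1}+4V_k)$. Since $N\le3n'$ and $n/2\le n'\le n$, equation (5) finishes the proof. ∎

### A.5 Invariant Kernels

**Theorem 8 (Spectral Form).** Under (A.1) and (A.2), for every $m\ge n$,
$$F_{n,m}\asymp\frac1n\sum_j\ell_j\min\Big(1,\frac mn\ell_j\Big).$$
Moreover, the bounds of Theorem 7(a) for $R^\circ$ hold with a constant $s$, which leaves the interpolator unchanged.

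*Proof.* By (A.2), $\|x\|$ is constant, so $\Sigma$ has finite trace. By (A.1), its rank exceeds $n$. Put
$$\Lambda_t=\tfrac1t\Sigma(\Sigma+\kappa_t)^{-1},\qquad\gamma_t=\Psi_t(\Lambda_t)=t\operatorname{tr}\Lambda_t^2.$$
The claim is that $F_{n,m}\asymp\Psi_m(\Lambda_n)$. The operator $\Sigma$ commutes with the group, so $\langle x,\varphi(\Sigma)x\rangle$ is constant for every bounded function $\varphi$.

**Upper bound.** We have $\gamma_n\le\Psi_m(\Lambda_n)$, so we may assume $\gamma_n\le1/8$. Let $U$ be spanned by the eigenvectors with $\lambda_j>\kappa_n$. Then $\dim U\le4n\gamma_n\le n/2$.

The residual $r_U$ is the constant $\tau=\sum_{\lambda_j\le\kappa_n}\lambda_j$. From $n\le\dim U+\tau/\kappa_n$ we get $\tau\ge n\kappa_n/2$. The nonzero eigenvalues of $\Sigma_U$ are therefore $\lambda_j/\tau\le4\ell_j/n$. Thus $S_{n,m}(U)\le20\Psi_m(\Lambda_n)$, and Theorem 5 applies.

**The residual is nearly constant.** The conditional law of $r_C(x)$ given $x$ does not depend on $x$. Let $\bar r$ be a median of this law. By Lemma 2,
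$$\mathbb P(r_C>2r_{C'})\le\mathbb P\big(\alpha(C,C+C')>1/2\big)\le56F_n.$$
Given $x$, the variables $r_C$ and $r_{C'}$ are i.i.d. It follows that
$$\mathbb P\big(r_C\notin[\bar r/2,2\bar r]\big)\le224F_n.\tag{7}$$
Together with Lemma 3(b), this proves (6) for $s=\bar r^{-1/2}$. The last assertion of the theorem follows.

Now set $t=n/8$ and $\kappa=\kappa_t$. Write $\hat\Sigma_D=\sum_{v\in D}vv^\top$, and let
$$h=\langle x,(\hat\Sigma_C+n\kappa)^{-1}x\rangle\ge r_C/(n\kappa).$$
The Sherman–Morrison formula, exchangeability and operator concavity [5] give
$$\mathbb E\frac h{1+h}=\frac1n\mathbb E\operatorname{tr}\big(\hat\Sigma_A(\hat\Sigma_A+n\kappa)^{-1}\big)\le\frac1n\operatorname{tr}\big(\Sigma(\Sigma+\kappa)^{-1}\big)=\frac18.$$
So $\mathbb P(r_C>n\kappa)\le1/4$, and hence $\bar r\le n\kappa$.

**Lower bound.** Use Theorem 5 to choose $U$ with $S_{n,m}(U)\lesssim F_{n,m}$. By (7) and Lemma 3(c), the event $\Omega=\{r_U\le8n\kappa\}$ fails with probability $O(F_{n,m})$.

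Let $T=(\Sigma+\kappa)^{-1/2}$. The vector $z=Tx/\sqrt t$ has norm one, and $\mathbb Ezz^\top=\Lambda_t\preceq I/t$. Write $z=z_1+z_2$, where
$$z_2=\mathbf 1_\Omega(I-P_{TU})z=\mathbf 1_\Omega\sqrt{r_U/t}\,(I-P_{TU})Tu_U.$$
With the contraction $J=\sqrt\kappa(I-P_{TU})T$, we have
$$\mathbb E\|z_1\|^2\le\mathbb P(\Omega^c)+\dim U/t\lesssim F_{n,m},\qquad\mathbb Ez_2z_2^\top\preceq64J\Sigma_UJ^\top.$$
Since $zz^\top\preceq2z_1z_1^\top+2z_2z_2^\top$, Lemma 4 gives $\Psi_m(\Lambda_t)\lesssim F_{n,m}$.

It remains to replace $t$ by $n$. If $\gamma_t>1/32$, then $\Psi_m(\Lambda_n)\le1\le32\Psi_m(\Lambda_t)$. Otherwise put $p_j=\lambda_j/(\lambda_j+\kappa)$, and note that
$$\sum_j\frac{\lambda_j}{\lambda_j+\kappa/16}=\sum_j\frac{16p_j}{1+15p_j}\ge16t(1-16\gamma_t)\ge n.$$
Thus $\kappa_n\ge\kappa/16$. This gives $\Lambda_n\preceq2\Lambda_t$, and hence $\Psi_m(\Lambda_n)\le4\Psi_m(\Lambda_t)$. ∎

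### A.6 Additional Lemmas

**Lemma 4 (Properties of $\Psi$).** Let $\Sigma,\Sigma'$ be positive semidefinite with finite trace.

(a) $\Psi_m(\Sigma)\le\operatorname{tr}\Sigma$. Also, $\Psi_m\le\Psi_{m'}\le(m'/m)\Psi_m$ for $m\le m'$.

(b) If $\Sigma'\preceq cJ\Sigma J^\top$ with $c\ge1$ and $\|J\|\le1$, then $\Psi_m(\Sigma')\le c^2\Psi_m(\Sigma)$.

(c) $\Psi_m(\Sigma+\Sigma')\le8\Psi_m(\Sigma)+8\Psi_m(\Sigma')$.

*Proof.* Part (a) holds term by term. The function $\psi(\lambda)=\lambda\min(1,m\lambda)$ is increasing and satisfies $\psi(c\lambda)\le c^2\psi(\lambda)$ for $c\ge1$. Part (b) follows from $\lambda_j(\Sigma')\le c\lambda_j(\Sigma)$. For (c), Weyl's inequality bounds the eigenvalues of $\Sigma+\Sigma'$ with indices $2j-1$ and $2j$ by $\lambda_j(\Sigma)+\lambda_j(\Sigma')$. Then use $\psi(a+b)\le4\psi(a)+4\psi(b)$. ∎

The last two lemmas share one observation. Let vectors $v_j$ have Gram matrix $K$, let $\hat\Sigma=\sum_jv_jv_j^\top$, and let $P$ project onto their span. Splitting the nonzero spectrum of $\hat\Sigma$ at $1/2$ writes $P$ as a sum of two projectors:
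$$P=P^0+\Pi,\qquad P^0\preceq2\hat\Sigma,\qquad\operatorname{rank}\Pi\le\#\{j:\lambda_j(K)<1/2\}.\tag{8}$$

**Lemma 5 (Random Unit Vectors).** Let $P$ project onto the span of $m$ i.i.d. unit vectors with second moment $\Sigma$.

(a) $\mathbb EP\preceq2m\Sigma+Z$ for some $Z\succeq0$ with $\operatorname{tr}Z\le4m\Psi_m(\Sigma)$.

(b) $\frac12\Psi_m(\Sigma)\le\operatorname{tr}(\Sigma\,\mathbb EP)\le6\Psi_m(\Sigma)$.

*Proof.* Split $\Sigma=\Sigma_>+\Sigma_\le$ at the eigenvalue $1/m$. Let $K'$ be the Gram matrix of the vectors after their components in the range of $\Sigma_>$ are removed. Then $K'\preceq K$, so $\operatorname{rank}\Pi\le4\|K'-I\|_F^2$ in (8). Treating diagonal and off-diagonal entries separately,
$$\mathbb E\|K'-I\|_F^2\le m\operatorname{tr}\Sigma_>+m^2\operatorname{tr}\Sigma_\le^2=m\Psi_m(\Sigma).$$
This proves (a) with $Z=\mathbb E\Pi$. It also gives
$$\operatorname{tr}(\Sigma\,\mathbb EP)\le\operatorname{tr}\Sigma_>+2m\operatorname{tr}\Sigma_\le^2+\tfrac1m\operatorname{tr}Z\le6\Psi_m(\Sigma).$$

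For the lower bound, let $M=(I+m\Sigma)^{-1}$. Expanding $(P-\hat\Sigma M)^\top(P-\hat\Sigma M)\succeq0$ gives
$$P\succeq\hat\Sigma M+M\hat\Sigma-M\hat\Sigma^2M.$$
Moreover, $\mathbb E\hat\Sigma^2=m\Sigma+m(m-1)\Sigma^2\preceq m\Sigma M^{-1}$. Hence $\mathbb EP\succeq m\Sigma M$, and
$$\operatorname{tr}(\Sigma\,\mathbb EP)\ge\sum_j\frac{m\lambda_j^2}{1+m\lambda_j}\ge\tfrac12\Psi_m(\Sigma).\qquad∎$$

**Lemma 6 (Nearly Orthonormal Families).** Partition $N$ vectors with Gram matrix $\Gamma$ into two families, with span projectors $P_1$ and $P_2$. For every $\mathcal I\subset[N]$,
$$\operatorname{tr}(P_1P_2)\le N-|\mathcal I|+4\|\Gamma_{\mathcal I\mathcal I}-I\|_F^2.$$

*Proof.* Deleting one vector lowers the left side by at most one, so we may assume $\mathcal I=[N]$. Apply (8) to both families, and write $\Gamma_{11},\Gamma_{12},\Gamma_{22}$ for the blocks of $\Gamma$. Then
$$\begin{aligned}\operatorname{tr}(P_1P_2)&\le\operatorname{rank}\Pi_1+\operatorname{rank}\Pi_2+4\operatorname{tr}(\hat\Sigma_1\hat\Sigma_2)\\&\le4\|\Gamma_{11}-I\|_F^2+4\|\Gamma_{22}-I\|_F^2+4\|\Gamma_{12}\|_F^2\\&\le4\|\Gamma-I\|_F^2.\qquad∎\end{aligned}$$
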